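# Variance Inflation Backfires in Distributionally Robust Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust Bayesian quadrature optimization (DRBQO) draws a function from a Gaussian process posterior and maximizes its worst-case expectation over a $\chi^2$ ball. The method was proposed for integrands of bounded RKHS norm, but its guarantee is an average over the prior. We ask what it achieves on a fixed integrand, and whether inflating the posterior variance helps. We consider finitely many decisions, $m$-dimensional contexts, a Matérn-$\nu$ kernel, and a number of contexts at least polylogarithmic in the horizon $T$. For a priori independent decisions, we prove that the worst-case regret with inflation factor $v\ge1$ is
$$\Theta\big(T\min\{1,\;v(\log T)^{-\nu/m}\}\big).$$
The original algorithm ($v=1$) thus has nearly linear regret, and inflation increases it. The lower bound extends to correlated decisions when the radius or the inflation exceeds a constant. With the inflation used in standard frequentist analyses, the regret is linear on every integrand that has a suboptimal decision. We then show that fixing the adversarial distribution before drawing the sample gives regret $\tilde O(T^{(\nu+m)/(2\nu+m)})$ with that same inflation.

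## 1 Introduction

Many decisions have to perform well across contexts whose distribution is known only through samples $S_n=\{w_1,\dots,w_n\}$. Nguyen et al. [2020] model this situation by
$$\max_{x\in\mathcal X}\ \min_{P\in\mathcal P_{n,\rho}}\mathbb E_{P(w)}[f(x,w)],\tag{1}$$
where $f$ is an expensive black box and $\mathcal P_{n,\rho}$ is a $\chi^2$ ball around the empirical distribution. In each round, their algorithm DRBQO solves (1) with a posterior sample in place of $f$.

Their model assumes that $f$ has bounded norm in a reproducing kernel Hilbert space (RKHS). Their theorem concerns Bayesian regret, under a prior that gives this space probability zero. For ordinary posterior sampling there is a familiar way across this gap. One multiplies the posterior fluctuation by a large factor, so that the sample is optimistic with constant probability. It is natural to expect the same device to work for (1).

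It has the opposite effect. Informally, after $N$ queries at a decision, a posterior sample oscillates in $w$ with amplitude $N^{-\nu/(2\nu+m)}$ over about $N^{m/(2\nu+m)}$ independent patches. The adversary moves mass to the low patches. The loss it causes is of the order of the amplitude, and it is sharply concentrated because the patches are numerous. Uncertainty therefore acts as a penalty, and the algorithm prefers the decision that it already knows best. Inflation multiplies this penalty.

Our contributions are:

- Proving that, with constant probability, robust posterior sampling locks onto a suboptimal decision, even if the inflation is chosen adaptively and $f$ does not depend on the context (Theorem 1 and Corollary 1);
- Determining the exact order of its worst-case regret in both the horizon and the inflation, for independent decisions (Theorem 2);
- Showing that exchanging two steps of the algorithm removes the failure (Section 4 and Theorem 3).

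## 2 Related Work

Our work belongs to robust Bayesian optimization. Frequentist guarantees in this area are based on confidence bounds [Bogunovic et al., 2018, Kirschner et al., 2020]. Posterior sampling has been analyzed through Bayesian regret, for $\chi^2$ balls [Nguyen et al., 2020], for conditional value-at-risk [Nguyen et al., 2021], and for a general family of objectives [Tay et al., 2024]. We know of no frequentist analysis of these sampling rules. For non-robust objectives, inflation yields frequentist bounds [Agrawal and Goyal, 2013b, Chowdhury and Gopalan, 2017]. Abeille and Lazaric [2017] trace this to convexity of the optimal value in the unknown parameter. The inner value in (1) is concave in $f$.

Our work also relates to negative results for posterior sampling. The closest is that of Zhang and Combes [2021], who build on an example of Wang and Chen [2018]. They show that in semi-bandits with $d$ Bernoulli items, concentration of the sample can make optimism exponentially unlikely, and they obtain worst-case lower bounds $T^{1-O(1/d)}$. We share their idea that concentration suppresses exploration. In our problem the dimension responsible for concentration grows with the data, the pessimism grows with inflation, and we obtain matching bounds. Other failures arise from the choice of prior [Honda and Takemura, 2014] and from informed opponents in matrix games [O'Donoghue et al., 2021]. Takeno and Iwazaki [2026] show that Gaussian process posterior sampling can have linear regret with polynomially small probability. Finally, the mismatch between posterior and frequentist behavior of quadratic functionals in infinite dimension is classical [Freedman, 1999].

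## 3 Problem Setup

**Model.** As in the analysis of Nguyen et al. [2020], $\mathcal X\subset\mathbb R^d$ is finite. Let $K=|\mathcal X|\ge2$ and $\Omega=[0,1]^m$. The kernel $k$ has unit variance and is one of the following:

- the Matérn-$\nu$ kernel on $\mathbb R^{d+m}$, with any $\nu>0$ and any fixed length scales;
- the product of a nonsingular correlation matrix on $\mathcal X$ and a Matérn-$\nu$ kernel on $\Omega$.

We speak of *independent decisions* when the correlation matrix is the identity. The integrand is fixed and satisfies $\|f\|_k\le B$. In round $t$ we query $(x_t,w_t)\in\mathcal X\times S_n$ and observe $f(x_t,w_t)+\eta_t$, with independent noise $\eta_t\sim\mathcal N(0,\sigma^2)$. The posterior mean and covariance under the prior $\mathrm{GP}(0,k)$ are $\mu_t$ and $\Sigma_t$.

Let $n\ge2$, let $\hat P_n$ be the empirical distribution, and put $h_n=\min\{1,(C_*\log n/n)^{1/m}\}$. We assume that
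$$ch^m\le\hat P_n(Q)\le Ch^m\quad\text{for every dyadic cube }Q\subset\Omega\text{ of side }h\ge h_n.\tag{2}$$
For i.i.d. contexts with a density bounded above and below, Chernoff's bound gives (2) with probability at least $1-1/n$ when $C_*$ is large.

Positive constants $c,C$ may change from line to line. They may depend on $\mathcal X,k,\sigma,B,\rho$ and the constants in (2), but not on $n,T,f$ or, unless stated, the inflation. We write
$$s=\nu+\frac m2,\qquad\theta=\frac m{2s},\qquad\varepsilon_N=N^{-\nu/(2s)},\qquad N_n=h_n^{-2s}.$$
Thus $N\varepsilon_N^2=N^\theta$ and $N_n\ge cn$.

**Optimization goal.** For a function $g$ on $S_n$, let $\bar g$, $\|g\|_n$ and $\|g\|_\infty$ be its $\hat P_n$-mean, $L^2(\hat P_n)$ norm and maximum norm. Define
$$F(g)=\min_{P\in\mathcal P_{n,\rho}}\mathbb E_P[g],\qquad\mathcal P_{n,\rho}=\big\{P:\tfrac12\|dP/d\hat P_n-1\|_n^2\le\rho\big\}.$$
Write $u_x=u(x,\cdot)$. The $\rho$-regret of Nguyen et al. [2020] is $r_\rho(x)=F^*-F(f_x)$, where $F^*=\max_xF(f_x)$. We study $R_T=\sum_{t\le T}r_\rho(x_t)$ for $T\ge3$.

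The map $F$ is monotone, is positively homogeneous, and commutes with adding constants. With $\kappa=\sqrt{1+2\rho}$, Cauchy–Schwarz gives
$$|F(g)-F(g')|\le\max_{P\in\mathcal P_{n,\rho}}|\mathbb E_P[g-g']|\le\kappa\|g-g'\|_n.\tag{3}$$

**Source of the failure.** Let $a=\min\{1,\sqrt{2\rho}\}$. The ball contains every distribution with density in $[1-a,1+a]$. Taking the density $1-\frac a2(\phi-\bar\phi)$ with $\phi=\operatorname{sign}(g-\bar g)$ gives
$$F(g)\le\bar g-\tfrac a2\,\mathbb E_{\hat P_n}|g-\bar g|.\tag{4}$$
This penalty applies to all variation across contexts, including the variation that the algorithm injects in order to explore.

## 4 Algorithmic Approach

We study the following family. The inflation $v_t\ge1$ may be any function of the first $t-1$ rounds. Ties are broken in a fixed order.

> **Algorithm 1: DRBQO with inflation.** For $t=1,\dots,T$:
>
> 1. Draw $\xi_t\sim\mathrm{GP}(0,\Sigma_{t-1})$ and set $\tilde f_t=\mu_{t-1}+v_t\xi_t$.
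> 2. Choose $x_t\in\arg\max_xF(\tilde f_{t,x})$.
> 3. Choose $w_t\in S_n$ to maximize the posterior variance at $(x_t,w)$ (*MaxVar*), or uniformly at random (*Rand*).
> 4. Query $(x_t,w_t)$ and update the posterior.

The original DRBQO uses $v_t=1$ and MaxVar. Its authors also test Rand. The standard frequentist inflation is the confidence radius
$$\beta_t=B+\sqrt{\Gamma_t+4\log t},\tag{5}$$
where $\Gamma_t=Ct^\theta\ge1$ bounds twice the information gain; see (10) below.

Our modification lets the adversary respond to the posterior mean and perturbs only afterwards.

> **Algorithm 2: Adversary-first sampling.** Run Algorithm 1 with $v_t=\beta_t$ and MaxVar, replacing line 2 by
> $$P_{t,x}\in\arg\min_{P\in\mathcal P_{n,\rho}}\mathbb E_P[\mu_{t-1,x}],\qquad x_t\in\arg\max_x\mathbb E_{P_{t,x}}[\tilde f_{t,x}].\tag{6}$$

Both algorithms solve one inner minimization per decision and round. In (6), however, the perturbation of each decision's score is a centered Gaussian given the past.

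## 5 Theoretical Analysis

Write $\operatorname{osc}f=\max f-\min f$.

**Theorem 1 (Lock-in).** *Let $\rho>0$. There are constants $c,C,\rho_0,v_0$, with $\rho_0$ independent of $\rho$, and for each $t_1\ge3$ a constant $p>0$, such that the following holds. Suppose that $n\ge C(\log T)^C$ and that, on every history,*
$$\operatorname{osc}f\le c\,v_t(\log t)^{-\nu/m}\qquad(t_1\le t\le T).$$
*Suppose also that Algorithm 1 uses one of:*

- *(i) Rand, or MaxVar with independent decisions;*
- *(ii) MaxVar with $\rho\ge\rho_0$;*
- *(iii) MaxVar with $v_t\ge v_0$ for $t\ge t_1$.*

*Then for every $x_0\in\mathcal X$, with probability at least $p$, the first $T$ rounds contain at least $T/2$ plays of $x_0$ and at most $C(\log T)^{1+2\nu/m}$ plays of each other decision.*

The proof is in Appendix A. It shows that a decision with $N$ queries beats a heavily queried one with probability at most $Ce^{-cN^\theta}$, apart from rare estimation errors. The main difficulty is that under a correlated kernel, the MaxVar contexts depend on the order of play and hence on the noise. Moreover, the noise at the heavily queried decision enters every other estimate. We control the latter effect by a variational argument.

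**Corollary 1.** *Let $\rho>0$ and $n\ge C(\log T)^C$. In (a) and (b), suppose that $v_t\ge v\ge1$ for all $t$, and that (i), (ii) or $v\ge v_0$ holds.*

*(a) Some $f$ with $\|f\|_k\le B$, constant in $w$, has $\mathbb ER_T\ge cT\min\{1,v(\log T)^{-\nu/m}\}$.*

*(b) For every rule that reports a point $\hat x$ from the collected data, some such $f$ has $\mathbb E\,r_\rho(\hat x)\ge c(\log T)^{-1/2-\nu/m}$.*

*(c) Let $(v_t)$ be deterministic with $v_t/(\log t)^{\nu/m}\to\infty$, for example $v_t=\beta_t$. For either kernel, either context rule and **every** $f$ with $\|f\|_k\le B$,*
$$\mathbb ER_T\ge c\,T\max_xr_\rho(x),$$
*where $c$ may depend on the sequence $(v_t)$.*

*Proof.* Fix $x'\ne x_0$, and let $\mathbf 1_{x'}$ be the indicator of $\{x'\}\times\Omega$. Its RKHS norm is finite by (7) below.

(a) Apply Theorem 1 with $t_1=3$ to $f=\Delta\mathbf 1_{x'}$, where $\Delta=c\min\{1,v(\log T)^{-\nu/m}\}$.

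(b) Let $N$ count the plays of $x'$, and let $M=C(\log T)^{1+2\nu/m}$. Under $f=0$ we have $\Pr_0(N\le M)\ge p$. Split this event according to whether $\hat x=x'$. One part, $E$, has $\Pr_0(E)\ge p/2$. Take $\Delta=c/\sqrt M$ with $M\Delta^2\le\sigma^2$, and choose the sign of $f=\pm\Delta\mathbf 1_{x'}$ so that $r_\rho(\hat x)=\Delta$ on $E$. The likelihood ratio $L=d\Pr_0/d\Pr_f$ satisfies $\mathbb E_f[L^2e^{-N\Delta^2/\sigma^2}]=1$, by conditioning round by round. Cauchy–Schwarz now gives $p^2/4\le e\Pr_f(E)$.

(c) Since $\operatorname{osc}f\le2B$, Theorem 1 applies through (i) or (iii), with a $t_1$ that does not depend on $f$. Let $x_0$ be the worst decision. ∎

The rate in (a) is attained.

**Theorem 2 (Exact rate).** *Let $\rho>0$ and $n\ge C(\log T)^C$. For independent decisions, Algorithm 1 with MaxVar and $v_t=v\ge1$ satisfies*
$$c\,T\min\Big\{1,\frac v{(\log T)^{\nu/m}}\Big\}\le\sup_{\|f\|_k\le B}\mathbb ER_T\le C\,T\min\Big\{1,\frac v{(\log T)^{\nu/m}}\Big\}.$$

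The upper bound is proved in Appendix B. A likelihood-ratio martingale shows that the posterior keeps mass $cT^{-1/4}$ near the truth at the optimal decision, which is enough to end the lock-in.

**Theorem 3 (Adversary-first sampling).** *For every $\rho\ge0$, every $n$ and every $f$ with $\|f\|_k\le B$, Algorithm 2 satisfies*
$$\mathbb ER_T\le C\,T^{\frac{\nu+m}{2\nu+m}}(\log T)^{3/2}.$$

The proof is in Appendix C. At $\rho=0$, Algorithm 2 coincides with Algorithm 1 run with MaxVar and $v_t=\beta_t$. The linear regret in Corollary 1(c) is therefore caused by robustness, and it appears at every fixed positive radius.

**Other ambiguity sets.** Cases (i) and (iii) of Theorem 1 use only that the ambiguity set contains all densities in $[1-a,1+a]$ for some fixed $a>0$. These cases, and Corollary 1(c), thus also hold for fixed-radius Kullback–Leibler, total variation, Wasserstein and bounded-kernel MMD balls on $S_n$. They hold as well for conditional value-at-risk at a fixed level and for the minimum over contexts.

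## 6 Discussion

We have shown that maximizing the robust value of a posterior sample discourages exploration, that inflation strengthens this effect, and that choosing the adversary first removes it.

The lower bounds cover horizons up to $\exp(cn^c)$ at a fixed radius. We have not optimized the constants, and the results make no prediction for experiments with about ten contexts. For correlated decisions, two questions remain open: the matching upper bound, and the lower bound under MaxVar when both the radius and the inflation are small. Our proofs also do not cover connected decision sets or the squared exponential kernel.

## Appendix A

This appendix proves Theorem 1. We first collect standard facts.

**The RKHS.** Write $H^s=H^s(\Omega)$. For both kernels,
$$\|u\|_k^2\asymp\sum_x\|u_x\|_{H^s}^2.\tag{7}$$
For the product kernel this holds because the Matérn RKHS on $\Omega$ is $H^s$. For the joint kernel, the trace map from $H^{s+d/2}(\mathbb R^{d+m})$ to $H^s(\mathbb R^m)$ is bounded and has a bounded right inverse, and smooth cutoffs in $x$ separate the $K$ slices. Functions in the unit ball are bounded by $1$ and are uniformly $\alpha$-Hölder in $w$ for some $\alpha\in(0,1)$.

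**The posterior.** A *design* $D$ is a finite list of query points. Its posterior covariance $\Sigma_D$ is the reproducing kernel of the norm $\|u\|_D^2=\|u\|_k^2+\sigma^{-2}\sum_{z\in D}u(z)^2$. Hence a bounded linear functional $\ell$ has posterior standard deviation
$$\operatorname{sd}_D(\ell)=\sup\{\ell(u):\|u\|_D\le1\}.\tag{8}$$
The error $e=\mu-f$ satisfies the normal equations
$$\langle e,u\rangle_D=-\langle f,u\rangle_k+\sigma^{-2}\sum_{z\in D}\eta_zu(z)\quad\text{for all }u.\tag{9}$$
The first term gives a *bias* of $D$-norm at most $B$. For a fixed design, the part of $e$ caused by the noise in any sublist is a centered Gaussian process with covariance at most $\Sigma_D$.

Matérn Gram matrices of $N$ points in $\Omega$ have regularized log-determinant $O(N^\theta)$ [Janz et al., 2026, Corollary 7]. By (7), the Gram matrix $G_D$ therefore satisfies
$$\log\det(I+\sigma^{-2}G_D)\le\Gamma_{|D|}=C|D|^\theta.\tag{10}$$
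Now let the design be adaptive, and let $D'$ be a sublist whose members are selected before their noise is seen. The self-normalized inequality [Abbasi-Yadkori, 2012] states that, with probability $1-q$ and at all times, the functional $u\mapsto\sigma^{-2}\sum_{z\in D'}\eta_zu(z)$ has squared dual $D'$-norm at most $\Gamma_{|D'|}+2\log(1/q)$. Since $\|\cdot\|_D\ge\|\cdot\|_{D'}$, the corresponding part $e'$ of $e$ satisfies
$$\|e'\|_D^2\le\Gamma_{|D'|}+2\log(1/q).\tag{11}$$

Let $\zeta$ be a centered Gaussian process on a subset of $\mathcal X\times S_n$, with covariance at most $k$ and variances at most $\tau^2\le1$. Hölder continuity and Dudley's bound give $\mathbb E\max|\zeta|\le C\tau\sqrt{1+\log(1/\tau)}$. Gaussian concentration then gives
$$\Pr(\max|\zeta|>C\sqrt\tau)\le\exp(-1/(2\tau)).\tag{12}$$

**Sobolev inequalities.** Partition $\Omega$ into dyadic cubes $Q$ of side $h\le1$, and pick any $z_Q\in Q$. Let $\chi_Q$ and $\psi_Q$ be translated and rescaled copies of two fixed smooth functions with values in $[0,1]$. The cutoff $\chi_Q$ equals $1$ on $Q$ and vanishes outside $3Q$. The bump $\psi_Q$ is supported inside $Q$ and equals $1$ on the concentric cube $Q^\circ$ of side $h/2$. Then
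$$\|g\|_{L^2}^2\le Ch^m\sum_Qg(z_Q)^2+Ch^{2s}\|g\|_{H^s}^2,\tag{13}$$
$$h^m\sum_Q\sup_Qg^2\le C\|g\|_{L^2}^2+Ch^{2s}\|g\|_{H^s}^2,\tag{14}$$
$$\sum_Q\|\chi_Qg\|_{H^s}^2\le C\|g\|_{H^s}^2+Ch^{-2s}\|g\|_{L^2}^2,\tag{15}$$
$$\Big\|\sum_Qa_Q\psi_Q\Big\|_{H^s}^2\le Ch^{-2\nu}\sum_Qa_Q^2.\tag{16}$$
Here (13) is the sampling inequality of Arcangéli et al. [2007], and (14) is the Sobolev embedding rescaled to each cube. For integer orders, (15) and (16) follow from the Leibniz rule and scaling. Other orders follow by extension to $\mathbb R^m$ and interpolation.

Under Rand, we draw in advance an infinite list of contexts for each decision. The first lemma says that both context rules spread their queries well.

**Lemma 1.** *The following holds under MaxVar. Under Rand it holds on an event of probability at least $1/2$ that depends only on the lists. Let $D$ be generated from any sequence of decisions in which $x$ occurs at least $N$ times. If $1\le N\le N_n$, then for all $u$,*
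$$\|u_x\|_{L^2}^2+\|u_x\|_n^2\le\frac CN\|u\|_D^2,\qquad\sup_\Omega u_x^2\le C\varepsilon_N^2\|u\|_D^2.$$
*Under MaxVar we also have $\|u_x\|_n^2\le CN^{-1}\log^2(1+N)\|u\|_D^2$ for every $N\ge1$.*

*Proof.* Let $w^1,w^2,\dots$ be the contexts queried at $x$, and put $q_N(g)=\|g\|_{H^s}^2+\sum_{j\le N}g(w^j)^2$. By (7), $q_N(u_x)\le C\|u\|_D^2$. For the first claim it suffices to prove
$$\|g\|_{L^2}^2\le Cq_N(g)/N.\tag{17}$$
Indeed, (14) and (2) with $h\asymp N^{-1/(2s)}$ then give the other two bounds. We may assume that $N$ exceeds a large constant, since (17) is trivial otherwise.

Under Rand, take a dyadic $h\in[N^{-1/(2s)},2N^{-1/(2s)})$. By (2), each cube receives at least $cNh^m$ of the first $N$ contexts, except with probability $N^\theta e^{-cN^{1-\theta}}$. The sum of these probabilities over decisions and large $N$ is at most $1/2$. Let $z_Q$ minimize $|g|$ among the queried contexts in $Q$. Then (13) gives (17).

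Under MaxVar, put $\tau_j^2(w)=\sup\{g(w)^2:q_j(g)\le1\}$. By (7) and (8), the posterior variance at $(x,w)$ after $j$ queries at $x$ is within constant factors of $\tau_j^2(w)$, whatever was queried elsewhere. Therefore $\max_{S_n}\tau_N^2\le C\tau_j^2(w^{j+1})$ for $j<N$. As in Srinivas et al. [2010], $\sum_{j<N}\log(1+\tau_j^2(w^{j+1}))$ is a regularized log-determinant. Its Gram matrix has rank at most $n$, and the $\tau_j$ are bounded. Hence
$$\tau^2:=\max_{S_n}\tau_N^2\le C\min\{N^\theta,\,n\log(1+N)\}/N.$$
For $h\ge h_n$, let $z_Q$ maximize $|g|$ on $Q\cap S_n$. We have $g(z_Q)^2\le\tau^2q_N(\chi_Qg)$. Summing and using (15) and the bounded overlap of the cutoffs gives
$$\sum_Qg(z_Q)^2\le C\tau^2\big(q_N(g)+h^{-2s}\|g\|_{L^2}^2\big).\tag{18}$$
Together with (13), this yields
$$\|g\|_{L^2}^2\le C(h^m\varepsilon_N^2+h^{2s})q_N(g)+C\varepsilon_N^2h^{-2\nu}\|g\|_{L^2}^2.$$
Take $h\asymp LN^{-1/(2s)}$, with the constant $L$ large enough that the last coefficient is at most $1/2$. This proves (17).

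Finally, let $N>N_n$ and take $h\asymp h_n$. By (17) at $\lfloor N_n\rfloor$, we have $h^{-2s}\|g\|_{L^2}^2\le Cq_N(g)$. Then (2) and (18) give
$$\|g\|_n^2\le Ch^m\tau^2q_N(g)\le CN^{-1}\log n\,\log(1+N)\,q_N(g).$$
Since $n\le CN$, the last claim follows. ∎

In the setting of the first claim, a centered Gaussian $\zeta$ with covariance at most $\Sigma_D$ satisfies
$$\operatorname{Var}\bar\zeta_x\le C/N,\qquad\Pr\big(\|\zeta_x\|_n>C\varepsilon_N+Cy/\sqrt N\big)\le e^{-y^2/2}.\tag{19}$$
This follows from (8) and Gaussian concentration.

**Lemma 2 (Pessimism).** *Let $D$ be as in Lemma 1, with exactly $N$ queries at $x$, where $1\le N\le N_n$. Let $\xi\sim\mathrm{GP}(0,\Sigma_D)$, and fix a function $g$ on $S_n$. Each of the following holds with probability at least $1-Ce^{-cN^\theta}$.*

*(a) $F(g+\xi_x)\le\bar g-c_1\varepsilon_N$, for a constant $c_1\in(0,1]$.*

*(b) $F(g+\xi_x)\le-\varepsilon_N$, provided that $\|g\|_n\le A\varepsilon_N$ and $\rho\ge\rho_0(A)$. Here $c$ and $C$ may depend on $A$.*

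*Proof.* We may assume that $N$ is large. Take a dyadic $h\in[4N^{-1/(2s)},8N^{-1/(2s)})$. Then (2) gives $\hat P_n(Q^\circ)\ge ch^m$. Let $\mathcal Q$ be the family of cubes that contain at most $2Nh^m$ of the queries at $x$. We have $|\mathcal Q|\ge h^{-m}/2\ge cN^\theta$.

Let $u$ equal $\varepsilon_N\sum_{Q\in\mathcal Q}a_Q\psi_Q$ on slice $x$ and zero elsewhere. By (7) and (16),
$$\|u\|_D^2\le C\varepsilon_N^2(h^{-2\nu}+Nh^m)\sum a_Q^2\le C\sum a_Q^2.$$
By (8), every functional $\ell$ of this slice has variance at least $c\varepsilon_N^2\sum_{\mathcal Q}\ell(\psi_Q)^2$. We can therefore write, in distribution on $S_n$,
$$\xi_x=\xi'+c\,\varepsilon_N\sum_{Q\in\mathcal Q}Z_Q\psi_Q,$$
where the $Z_Q$ are independent standard Gaussians and $\xi'$ is an independent centered Gaussian vector. Let $m_Q$ be the $\hat P_n$-average of $g+\xi_x$ over $Q^\circ$. Given $\xi'$, the $m_Q$ are independent Gaussians with standard deviation $c\varepsilon_N$.

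(a) Group the cubes of $\mathcal Q$ into disjoint pairs. Whatever the conditional means are, each pair has $|m_Q-m_{Q'}|\ge c\varepsilon_N$ with probability at least $1/2$. By Hoeffding's inequality, at least a quarter of the pairs do so, except with probability $e^{-cN^\theta}$. The mean absolute deviation of $g+\xi_x$ is then at least
$$ch^m\sum_{\text{pairs}}|m_Q-m_{Q'}|\ge c\varepsilon_N.$$
By (4), $F(g+\xi_x)\le\bar g+\bar\xi_x-2c_1\varepsilon_N$ for some $c_1\in(0,1]$. By (19), $\bar\xi_x\le c_1\varepsilon_N$ except with probability $e^{-cN^\theta}$.

(b) By (19), $\|g+\xi'\|_n\le(A+C)\varepsilon_N$ except with probability $e^{-N^\theta}$. By Markov's inequality, at least half of the $m_Q$ then have conditional mean at most $C(A+1)\varepsilon_N$. Each of these is below $-\varepsilon_N$ with probability at least some $p_0(A)>0$. By Chernoff's bound, at least $p_0|\mathcal Q|/4$ of them are, except with probability $e^{-cN^\theta}$.

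The union $U$ of the corresponding cubes $Q^\circ$ has $\hat P_n(U)\ge p_1(A)>0$. The distribution $\hat P_n(\cdot\mid U)$ has divergence at most $\rho_0:=1/(2p_1)$ from $\hat P_n$, and it gives $g+\xi_x$ a mean of at most $-\varepsilon_N$. ∎

The next lemma shows that the noise at a heavily queried decision has little effect anywhere.

**Lemma 3.** *Split a fixed design $D$ into its queries $D_0$ at $x_0$ and the rest, $D_1$. Suppose that $\|u_{x_0}\|_{L^2}\le\tau\|u\|_D$ for all $u$, where $\tau\le1$. Then the part of $e$ caused by the noise in any sublist of $D_0$ has variance at most $C(1+|D_1|)\tau^c$ at every point $z$.*

*Proof.* Let $\phi=\Sigma_D(z,\cdot)$, so that $\|\phi\|_D\le1$. By (9), the variance is at most $V=\sigma^{-2}\sum_{z'\in D_0}\phi(z')^2$. The function $\phi$ minimizes $J(u)=\|u\|_D^2-2u(z)$. We compare it with a nearby function that vanishes on slice $x_0$.

Put $r=\tau^{1/(\lceil s\rceil+1)}/8$. Extend $\phi$ to all $w\in\mathbb R^m$ without changing its RKHS norm. Convolve it in $w$ with a standard mollifier of radius $r$. Then compose it with $w\mapsto o+(1-4r)(w-o)$, where $o$ is the center of $\Omega$. Call the result $\phi'$.

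Convolution does not increase the norm, because the kernel is stationary in $w$. The dilation multiplies the squared norm by at most $(1-4r)^{-m}$, by the Fourier formula for the Matérn norm. The values of $\phi'_{x_0}$ on $\Omega$ involve only values of $\phi_{x_0}$ on $\Omega$. Consequently,
$$\|\phi'\|_k\le\|\phi\|_k+Cr,\qquad\sup_{\mathcal X\times\Omega}|\phi'-\phi|\le Cr^\alpha,\qquad\|\phi'_{x_0}\|_{H^s}\le Cr^{-\lceil s\rceil}\tau\le Cr.$$
Let $\phi''$ be $\phi'$ with slice $x_0$ replaced by zero. By (7) and the third bound, the first two bounds also hold for $\phi''$. Since $\phi''$ vanishes on $D_0$,
$$0\le J(\phi'')-J(\phi)\le-V+C(1+|D_1|)r^\alpha.\qquad∎$$

**Proof of Theorem 1.** Put $\delta=c_1/5$ and $M_t=\lceil(\Lambda\log t)^{1/\theta}\rceil$. We will choose first a large constant $\Lambda\ge1$ and then a large $t_0\ge t_1$. Under Rand, fix context lists for which Lemma 1 holds. Attach an independent noise variable to the $j$th query at each decision, so that $e$ is defined simultaneously for all designs.

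*Step 1: the first rounds.* Let $E_0$ be the event that $x_t=x_0$ and $|\eta_t|\le\sigma/\sqrt{t_0}$ for all $t\le t_0$. Suppose that these conditions hold before some round $t\le t_0$. Then (9) gives $\|e\|_D\le B+1$, and so $|\mu_{t-1}|\le2B+1$.

Since $\|\mathbf 1_{x_0}\|_D^2\le Ct_0$, (8) lets us write $\xi_t=\xi'+(Ct_0)^{-1/2}Z\mathbf 1_{x_0}$, with a standard Gaussian $Z$ independent of $\xi'$. By (12), $\max|\xi'|\le C$ with probability at least $1/3$. If also $Z>C'\sqrt{t_0}$ for a suitable constant $C'$, then $x_0$ is chosen, whatever the value of $v_t\ge1$. Thus $\Pr(E_0)$ is bounded below by a positive constant depending on $t_0$.

Condition on the first $t_0$ rounds of a history in $E_0$. We absorb their noise into the bias $b$, so that $\|b\|_D\le B+1$.

*Step 2: estimation errors.* Fix $t_0<t\le T$, and write $M=M_t$ and $\varepsilon=\varepsilon_M$. Call a design *admissible* if the context rule generates it from $t-1$ decisions that begin with $t_0$ copies of $x_0$ and contain each other decision at most $M$ times. For large $t_0$, such a design has at least $t/2$ queries at $x_0$. The number of admissible designs is at most
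$$(Kt)^{KM}\le\exp\big((\log t)^{2+1/\theta}\big).\tag{20}$$
By the assumption on $n$, we can ensure that $M\le N_n$. We can also ensure that $N':=\lfloor\min\{t/2,N_n\}\rfloor$ exceeds any prescribed fixed power of $\log t$.

We claim that, outside an event of probability $Ct^{-2}$, the following bounds hold whenever the realized design is admissible. First,
$$\|e_{x_0}\|_\infty\le\delta\varepsilon,\qquad\|\xi_{t,x_0}\|_\infty\le\delta\varepsilon.\tag{21}$$
Second, for each $x\ne x_0$ with exactly $M$ queries,
$$\bar e_x\le\delta\varepsilon\ \text{ in case (i)},\qquad\|e_x\|_n\le A\varepsilon\ \text{ in cases (ii) and (iii)},\tag{22}$$
where $A$ does not depend on $\rho$, $\Lambda$ or $t_0$.

For (21), Lemma 1 bounds the bias and the standard deviations on slice $x_0$ by $C\varepsilon_{N'}$. This is below any prescribed negative power of $\log t$. Apply (12) to $\xi_t$ given the past, and to the noise part of $e$ for each admissible design. The union bound over (20) proves (21).

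In case (i), each decision runs through a fixed list of contexts. The error $e$ therefore depends only on the numbers of queries, which take at most $t^K$ values. By Lemma 1 and (19), the mean and the standard deviation of $\bar e_x$ are at most $C/\sqrt M\le C\varepsilon/\sqrt{\Lambda\log t}$. For large $\Lambda$, the total failure probability is at most $Kt^{K-c\delta^2\Lambda}\le Ct^{-2}$.

In cases (ii) and (iii), write $e=b+e^0+e^1$. Here $e^0$ is caused by the remaining noise at $x_0$, and $e^1$ by the noise at the other decisions. For each admissible design, Lemmas 1 and 3 bound the variances of $e^0$ by $CM(N')^{-c}$. As before, (12) and (20) give $\max|e^0|\le\varepsilon$ for all these designs. Next, (11) with $q=t^{-2}$ gives
$$\|e^1\|_D^2\le C(KM)^\theta+4\log t\le CM^\theta.$$
Lemma 1 now yields $\|(b+e^1)_x\|_n\le CM^{(\theta-1)/2}=C\varepsilon$. This proves (22). We set $\rho_0=\rho_0(A)$ and $v_0=A/\delta$.

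*Step 3: no escape.* Suppose that $t$ is the first round after which some $x\ne x_0$ has more than $M_t$ queries. Then the design before round $t$ is admissible, $x$ has exactly $M$ queries in it, and $x_t=x$.

Apply Lemma 2, given the past, to each such candidate $x$, with $g=e_x/v_t$. Use part (a) in cases (i) and (iii), where (22) gives $\bar g\le\delta\varepsilon$. Use part (b) in case (ii). In all cases,
$$F(e_x/v_t+\xi_{t,x})\le-4\delta\varepsilon,$$
except with probability $Ct^{-c\Lambda}\le Ct^{-2}$. Together with (21), this gives
$$F(\tilde f_{t,x})\le\max f-4\delta v_t\varepsilon,\qquad F(\tilde f_{t,x_0})\ge\min f-2\delta v_t\varepsilon.$$
Since $\varepsilon\asymp(\Lambda\log t)^{-\nu/m}$, a small enough $c$ in the theorem ensures that $\operatorname{osc}f\le\delta v_t\varepsilon$. Then $x$ is not chosen.

The first violation therefore occurs at $t$ with probability at most $Ct^{-2}$, where $C$ does not depend on $t_0$. For large $t_0$, these probabilities sum to at most $1/2$. Since $1/\theta=1+2\nu/m$ and $KM_t\le t/2$ for $t>t_0$, the theorem follows. ∎

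## Appendix B

This appendix proves Theorem 2. The lower bound is Corollary 1(a). Since $R_T\le2BT$, it remains to prove $\mathbb ER_T\le CvT(\log T)^{-\nu/m}$ for large $T$.

Each decision now has its own posterior and a deterministic list of contexts. Choose an integer $M\asymp(\log T)^{1/\theta}$ with $\Gamma_M\le\frac14\log T$. By the assumption on $n$, we have $M\le N_n$. Put $\Delta=L\varepsilon_M\asymp(\log T)^{-\nu/m}$. If the constant $L$ is large, Lemma 1 and (19) show that after any fixed number $N\ge M$ of queries at $x$,
$$\Pr(\|e_x\|_n>\Delta/2)\le T^{-6},\qquad\Pr(\|\xi_x\|_n>\Delta/2)\le T^{-6}.\tag{23}$$
Fix an optimal decision $x^*$. Let $\pi_N$ be the posterior probability of $U=\{g:\|g-f_{x^*}\|_n\le\Delta\}$ after $N$ queries at $x^*$.

**Lemma 4.** *Put $p_N=cT^{-1/4}$ for $N<M$ and $p_N=1-T^{-6}$ for $N\ge M$. With probability at least $1-CT^{-1/8}$, we have $\pi_N\ge p_N$ for all $0\le N\le T$.*

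*Proof.* For $N\ge M$, use (23) and a union bound. For smaller $N$, let $\Pi$ be the prior of the slice. Let $L_N(g)$ be the likelihood ratio of $g$ against $f_{x^*}$ for the first $N$ observations, which generate the $\sigma$-field $\mathcal F_N$. Under the true law,
$$W_N=\int L_N\,d\Pi\qquad\text{and}\qquad\pi_NW_N=\int_UL_N\,d\Pi$$
are nonnegative martingales, and $W_0=1$.

Let $y$, $\eta$ and $G$ be the observations, the noise and the Gram matrix of the first $M$ queries. Then
$$W_M=\det(I+\sigma^{-2}G)^{-1/2}\exp\Big(\frac{|\eta|^2}{2\sigma^2}-\frac12y^\top(G+\sigma^2I)^{-1}y\Big).$$
The quadratic form $y^\top(G+\sigma^2I)^{-1}y$ is the minimum value of the kernel ridge objective. Evaluating that objective at $f_{x^*}$ bounds it by $B^2+|\eta|^2/\sigma^2$. Thus $W_M\ge e^{-B^2/2}T^{-1/8}$ always. It follows that, for $N\le M$,
$$\pi_NW_N=\mathbb E[\pi_MW_M\mid\mathcal F_N]\ge cT^{-1/8}\Pr(\pi_M\ge1/2\mid\mathcal F_N).$$
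By (23), $\Pr(\pi_M<1/2)\le T^{-6}$. Apply the maximal inequality for nonnegative martingales twice. Outside an event of probability $2T^{-6}+T^{-1/8}$, the last conditional probability is at least $1/2$ and $W_N\le T^{1/8}$, for all $N\le M$. ∎

We finish with the comparison argument of Agrawal and Goyal [2013a]. Write $I_t(x)=F(\tilde f_{t,x})$ and $y^*=F^*-\kappa v\Delta$. Call a round *low* if every $I_t(x)$ is below $y^*$.

Condition on the past, and let $N$ be the current number of queries at $x^*$. By Anderson's inequality, moving the mean of a Gaussian toward the center of a symmetric convex set does not decrease the probability of that set. Hence $\|e_{x^*}/v+\xi_{t,x^*}\|_n\le\Delta$ with probability at least $\pi_N$. By (3), $I_t(x^*)\ge y^*$ on that event.

Let $q$ be the conditional probability that all other scores are below $y^*$. The scores are conditionally independent, so
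$$\Pr(\text{low}\mid\text{past})\le(1-\pi_N)q,\qquad\Pr(x_t=x^*\mid\text{past})\ge\pi_Nq.$$
When $\pi_N\ge p_N$, the first probability is at most $p_N^{-1}-1$ times the second. For each $N$, at most one round plays $x^*$ with current count $N$. By Lemma 4, the expected number of low rounds is therefore at most
$$\sum_{N<T}(p_N^{-1}-1)+CT^{7/8}\le CMT^{1/4}+CT^{7/8}.$$

Now consider a round that is not low. If $x_t$ has at least $M$ queries and both norms in (23) are at most $\Delta/2$, then (3) gives $r_\rho(x_t)\le2\kappa v\Delta$. The expected number of rounds that violate these conditions is at most $KM+C$. Altogether,
$$\mathbb ER_T\le2\kappa v\Delta T+CT^{7/8}\le CvT(\log T)^{-\nu/m}.\qquad∎$$

## Appendix C

This appendix proves Theorem 3, using the saturated-arm argument of Agrawal and Goyal [2013b]. Let $I_t(x)=\mathbb E_{P_{t,x}}[\tilde f_{t,x}]$. Let $\omega_t(x)$ be the largest posterior standard deviation of $u\mapsto\mathbb E_P[u_x]$ over $P\in\mathcal P_{n,\rho}$, before round $t$. If $x$ has $N$ queries at that time, then (3), (8) and the last claim of Lemma 1 give $\omega_t(x)\le C\log T/\sqrt{1+N}$. Hence
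$$\sum_{t\le T}\omega_t(x_t)\le C\sqrt T\log T.\tag{24}$$

By (5) and (11), $\|\mu_{t-1}-f\|_D\le\beta_t$ except with probability $t^{-2}$. Condition on a past for which this holds. Put $b_t=\beta_t\big(1+\sqrt{2\log(20Kt^2)}\big)$. We have $I_t(x)=F(\mu_{t-1,x})+\beta_t\mathbb E_{P_{t,x}}[\xi_{t,x}]$. By (3) and a Gaussian tail bound,
$$|I_t(x)-F(f_x)|\le b_t\omega_t(x)\quad\text{for all }x,\tag{25}$$
except with probability $1/(20t^2)$.

The distribution $P=P_{t,x^*}$ is fixed before $\xi_t$ is drawn. Thus $\mathbb E_P[\xi_{t,x^*}]$ is at least its standard deviation with probability at least $0.15$. By (8), on this event $I_t(x^*)\ge\mathbb E_P[f_{x^*}]\ge F^*$.

Call $x$ *unsaturated* if $r_\rho(x)\le b_t\omega_t(x)$; the decision $x^*$ always is. If (25) holds and $I_t(x^*)\ge F^*$, then $x_t$ is unsaturated. This happens with probability at least $0.1$. Let $x'$ minimize $\omega_t$ among the unsaturated decisions. Then $\omega_t(x')\le10\,\mathbb E[\omega_t(x_t)\mid\text{past}]$.

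On (25), the inequality $I_t(x_t)\ge I_t(x')$ gives
$$r_\rho(x_t)\le2b_t\omega_t(x')+b_t\omega_t(x_t).$$
Take expectations and sum over $t$. The exceptional events contribute at most $C\sum_tt^{-2}$, so by (24),
$$\mathbb ER_T\le21\,b_T\,\mathbb E\sum_{t\le T}\omega_t(x_t)+C\le C\,T^{(1+\theta)/2}(\log T)^{3/2}.$$
Since $(1+\theta)/2=(\nu+m)/(2\nu+m)$, this is the stated bound. ∎
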